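# A Worst-Case Lower Bound for Multilevel Optimization with Bounds on Both State and Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

I prove a lower bound for multilevel methods applied to a basic inequality-constrained problem: distributed control of Poisson's equation, discretized by the five-point formula on an $n\times n$ grid, with nonnegative state and nonnegative control. Fix any $q$. There is a family of bounded data and feasible starting points on which any algorithm that guarantees to reduce the error by the factor $1-n^{-q}$ must pass $\Omega(n^2/\log^7 n)$ bits between the two halves of the domain. Up to logarithms this is all of the data. The result holds for randomized algorithms, holds when the optimal active set is supplied, and uses no unproved hypothesis.

Consider multilevel methods on nested uniform grids that use bounded stencils, a bounded number of sweeps per visit to a level, and words of $O(\log n)$ bits. Such a method needs $\Omega(n/\log^8 n)$ V-cycles to halve the error, and no cycle index below four gives a mesh-independent worst-case rate. This is so for every choice of nonlinear coarse model, transfer operator, smoother and merit function within the class. The hard data depend on the mesh, and the errors involved are polynomially small.

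## 1 Introduction

I study whether multilevel optimization can retain the efficiency of multigrid when inequality constraints are present. Nash [17] extends the MG/Opt algorithm to constrained problems. He gives conditions under which its coarse corrections are descent directions, and he derives the results for inequalities from those for equalities. The aim of such an algorithm is a convergence rate that does not depend on the mesh, but [17] does not establish a rate.

The test problem in [17, Section 3.1] is the distributed control of a Poisson equation. I take that problem in two dimensions and add sign constraints. Let $n$ be a power of two, $h=1/n$, $\Omega=\{1,\dots,n-1\}^2$, and $N=|\Omega|$. Let $A$ be the five-point matrix with zero boundary values, so that $(Au)(P)$ is $4u(P)$ minus the sum of $u$ over the neighbors of $P$. The problem is

$$
\begin{array}{ll}
\displaystyle\min_{u,f} & \tfrac12\|u-u_*\|^2+\tfrac12\|f-f_*\|^2\\[2pt]
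\text{subject to} & h^{-2}Au=f+b_*\\
& u\ge0,\quad f\ge 0
\end{array}
\tag{1}
$$

where $\|g\|^2=h^2\sum_P g(P)^2$ and the data are $u_*$, $f_*$ and $b_*$. Write $z=(u,f)$ and $\|z\|^2=\|u\|^2+\|f\|^2$. The problem is feasible and strictly convex, and I denote its solution by $\hat z$.

The main result, Theorem 4, states that in the worst case the error in (1) cannot be reduced by any prescribed inverse-polynomial fraction until $\Omega(n^2/\log^7n)$ bits have crossed the midline of the domain. A V-cycle with bounded stencils and a bounded number of sweeps per level moves only $O(n)$ numbers across that line. With words of logarithmic length, it therefore cannot converge at a mesh-independent rate for all bounded data (Theorem 5). The obstruction applies to every version of MG/Opt built from such sweeps, and to any other algorithm with the same pattern of communication.

The published results for simpler constraints are positive. Multigrid methods for obstacle problems go back to [4]. In two dimensions they have global contraction bounds that deteriorate only by powers of $\log h$ [2, 24]; see also [6, 11]. Obstacle problems on general graphs can be solved in nearly linear time [8]. Multigrid is also effective for control problems, with or without control bounds [3, 12, 14, 21]. The negative results that I know of concern particular algorithms, such as the active-set method examined in [19]. I know of no earlier unconditional lower bound for (1) that covers all methods of multigrid type.

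Several ideas come from elsewhere. Counting the bits that cross a cut is standard in VLSI theory [25]. General linear problems have been encoded in special linear systems [13] and in faces of special polytopes [20]. The gap-Hamming problem was used for trace estimation in [16], eigenvalue problems were reduced to linear equations in [5], and distributed eigenvalue counting was studied in [27].

Communication in convex optimization has been studied since [26]; see also [1]. Quadratic lower bounds are available over finite fields [23], for one-way protocols [9], and for some regression problems [10]. I did not find the version needed here in those sources, so I prove it as an auxiliary result.

I proceed as follows. Section 2 gives the communication bound for linear equations. Section 3 represents any linear system by equality constraints on the state and the control. Section 4 makes those constraints the optimal active set of (1). Section 5 draws the consequences for multilevel algorithms, and Section 6 summarizes the scope of the results.

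## 2 Linear Equations

In a two-party problem, Alice and Bob each hold part of the input. They share random numbers, compute without limit, and exchange messages in any number of rounds. On every admissible input the answer must be correct with probability at least $2/3$. The cost is the largest number of bits exchanged on an admissible input. I use two published results.

- **Fact F1** (Chakrabarti and Regev [7]): Suppose Alice holds $\phi\in\{\pm1\}^K$, Bob holds $\psi\in\{\pm1\}^K$, and $|\phi^T\psi|\ge\sqrt K$. Determining the sign of $\phi^T\psi$ costs $\Omega(K)$ bits.
- **Fact F2** (O'Rourke [18]): Let $W$ be an $m\times m$ GOE matrix, that is, symmetric with independent centered Gaussian entries of variance $1/m$ above the diagonal and $2/m$ on it. Let $\lambda_k(W)$ be its $k$th smallest eigenvalue, and let $\bar\lambda_k$ be the $k/m$ quantile of the semicircle law on $[-2,2]$. If $k/m$ tends to a limit in $(0,1)$, then $m(\lambda_k(W)-\bar\lambda_k)/\sqrt{\log m}$ converges in law to a centered normal variable.

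Below, $|\cdot|$ is the Euclidean norm and $e_1$ is the first coordinate vector.

**Theorem 1** *Let $a$ be a positive integer. There are constants $c,C>0$ such that for every large $m$ there are integers $D\le Cm\log^2m$ and $\beta\le C\log m$, and a number $\omega>0$, with the following property.*

*Alice and Bob hold $D\times D$ integer matrices $T_1$ and $T_2$ whose entries are less than $2^\beta$ in absolute value. Call the pair admissible if $T=T_1+T_2$ is invertible, $\|T^{-1}\|_\infty\le1$, and $x=T^{-1}e_1$ satisfies*

$$
\|x\|_\infty\le\omega\qquad\text{or}\qquad\|x\|_\infty\ge m^a\omega .
$$

*Deciding which alternative holds costs at least $cm^2/\log m$ bits.*

**Proof.** I reduce the problem in F1 to this one, without communication.

*Step 1: counting eigenvalues.* Put $k=\lceil 3m/4\rceil$, so that $\bar\lambda_k$ has a positive limit. By F2 there is a constant $\kappa_0$ such that, for large $m$,

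$$
|\lambda_k(W)-\bar\lambda_k|\le\kappa_0\sqrt{\log m}/m
\tag{2}
$$

with probability at least $0.95$. Let $K=\lfloor m^2/(\kappa_1^2\log m)\rfloor$, where $\kappa_1$ is a large constant. Using shared independent GOE matrices $W_1,\dots,W_K$, the parties form

$$
M_1=(2K)^{-1/2}\sum_i\phi_iW_i,\qquad M_2=(2K)^{-1/2}\sum_i\psi_iW_i .
$$

Then $M_1+M_2$ is distributed as $\sigma W$, where $\sigma^2=1+\phi^T\psi/K$. They also share a number $s$, uniform on $[\bar\lambda_k-1/m,\bar\lambda_k+1/m]$. Set $H=M_1+M_2-sI$, and let $\Pi$ be the orthogonal projection onto the negative eigenspace of $H$.

If $\phi^T\psi\le-\sqrt K$ then $\sigma\le1-\frac12K^{-1/2}$. If $\phi^T\psi\ge\sqrt K$ then $\sigma\ge1+\frac13K^{-1/2}$. Choose $\kappa_1$ large compared with $\kappa_0$. Then (2) places $\lambda_k(M_1+M_2)$ below $\bar\lambda_k-1/m$ in the first case and above $\bar\lambda_k+1/m$ in the second. Hence

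$$
\operatorname{rank}\Pi\ge k\ \text{ if }\phi^T\psi<0,\qquad
\operatorname{rank}\Pi<k\ \text{ if }\phi^T\psi>0 .
$$

By Markov's inequality, $M_1$ and $M_2$ have Frobenius norm at most $m/3$ with probability $1-o(1)$. The probability that $s$ is within $m^{-3}$ of an eigenvalue of $M_1+M_2$ is at most $1/m$. So I may assume that every eigenvalue $\lambda$ of $H$ satisfies

$$
m^{-3}\le|\lambda|\le m. \tag{3}
$$

*Step 2: approximating $\Pi$.* I use the sinc quadrature for the sign function (see [22]). Set

$$
\epsilon=m^{-a-19},\qquad \delta=1/\lceil\ln(1/\epsilon)\rceil,\qquad t_j=e^{j\delta}.
$$

Let $\mathcal J$ be the set of integers $j$ with $\epsilon^2m^{-3}\le t_j\le m\epsilon^{-2}$. It has $O(\log^2m)$ elements. Define

$$
S(\lambda)=\frac{2\delta}{\pi}\sum_{j\in\mathcal J}\frac{t_j\lambda}{\lambda^2+t_j^2}
=\operatorname{sign}(\lambda)\,\frac\delta\pi\sum_{j\in\mathcal J}\operatorname{sech}(\ln|\lambda|-j\delta).
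$$

The Poisson summation formula gives

$$
\frac\delta\pi\sum_{j\in\mathbb Z}\operatorname{sech}(r-j\delta)
=1+2\sum_{l\ge1}\operatorname{sech}(\pi^2l/\delta)\cos(2\pi lr/\delta)=1+O(\epsilon^2).
$$

Under (3), the terms with $j\notin\mathcal J$ have $|\ln|\lambda|-j\delta|>2\ln(1/\epsilon)$, and together they contribute $O(\epsilon^2)$. Thus $|S(\lambda)-\operatorname{sign}\lambda|\le\epsilon$ for large $m$. The matrix $R=\frac12[(1+\epsilon)I-S(H)]$ therefore satisfies

$$
\Pi\preceq R\preceq\Pi+\epsilon I .
$$

*Step 3: a single linear system.* Let $G$ be a shared $m\times k$ matrix of independent standard normal entries. Its Frobenius norm is at most $m^2$ with probability $1-o(1)$. Consider the following equations for $y\in\mathbb R^k$ and $w_j,w_j'\in\mathbb R^m$, $j\in\mathcal J$:

$$
\begin{aligned}
\Big(\epsilon I+\frac{1+\epsilon}2G^TG\Big)y-\frac\delta\pi\sum_{j\in\mathcal J}t_jG^Tw_j&=e_1,\\
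Hw_j+t_jw_j'-Gy&=0,\\
Hw_j'-t_jw_j&=0 .
\end{aligned}
\tag{4}
$$

Write this as $\tilde T\tilde x=e_1$. Its dimension is $D=k+2m|\mathcal J|$. The diagonal block for $(w_j,w'_j)$ has singular values $(\lambda^2+t_j^2)^{1/2}\ge m^{-3}$. Eliminating these blocks gives $w_j=H(H^2+t_j^2I)^{-1}Gy$ and

$$
Qy=e_1,\qquad Q=G^TRG+\epsilon I\succeq\epsilon I .
$$

It follows that the norms of $\tilde T$ and $\tilde T^{-1}$ are bounded by a power of $m$.

Suppose that $\operatorname{rank}\Pi\ge k$. Let $U$ have $k$ orthonormal columns in the range of $\Pi$, chosen independently of $G$. Then $Y=U^TG$ is a square standard Gaussian matrix and $Q\succeq Y^TY$.

The norm of row $i$ of $Y^{-1}$ is the reciprocal of the distance from column $i$ of $Y$ to the span of the other columns. That distance is the absolute value of a standard normal variable. All $k$ distances exceed $m^{-2}$ with probability at least $1-1/m$. In that case $|y|\le m^5$ and $|(w_j,w'_j)|\le m^3|Gy|\le m^{10}$, so

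$$
\|\tilde x\|_\infty\le m^{10}.
$$

Suppose instead that $\operatorname{rank}\Pi<k$. The null space of $\Pi G$ is nontrivial, and its law is invariant under rotations. A unit vector $g$ drawn uniformly from it is therefore uniform on the sphere, and $|g_1|\ge m^{-2}$ with probability $1-o(1)$. Also $g^TQg\le\epsilon(|Gg|^2+1)\le2\epsilon m^4$. By the Cauchy–Schwarz inequality,

$$
\|\tilde x\|_\infty\ge y_1=e_1^TQ^{-1}e_1\ge\frac{g_1^2}{g^TQg}\ge\tfrac12m^{a+11}.
$$

*Step 4: rounding.* Write $\tilde T=\tilde T_1+\tilde T_2$, where $\tilde T_2$ consists of the copies of $M_2$ and $\tilde T_1$ contains everything else. Alice knows $\tilde T_1$ and Bob knows $\tilde T_2$. Let $T_i$ be $2^{\beta_0}\tilde T_i$ with its entries rounded to integers.

The polynomial bounds on $\tilde T$ and $\tilde T^{-1}$ allow a choice $\beta_0=O(\log m)$ for which $\|T^{-1}\|_\infty\le1$ and $\|2^{\beta_0}x-\tilde x\|_\infty\le1$. The entries then have $\beta=O(\log m)$ bits. With $\omega=2^{1-\beta_0}m^{10}$ the pair is admissible, and the alternative that holds gives the sign of $\phi^T\psi$.

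The exceptional events have total probability at most $0.05+o(1)$. To keep the cost bounded on those events, the parties stop whenever the protocol exceeds its cost on admissible inputs. A majority vote over a constant number of runs reduces the protocol's own error probability to $0.1$. This solves the problem in F1, so the cost is $\Omega(K)$. □

## 3 Equality Constraints

Now suppose that the state is prescribed outside a set $V\subset\Omega$ and the control is prescribed on a set $E\subset\Omega$. The remaining state values solve a system with the submatrix $A_{EV}$. I show that such submatrices can represent arbitrary linear systems.

Call the rows with index below $n/2$ the *lower half* of the grid, and the other rows the *upper half*. Write $1_X$ for the indicator function of $X$. In Theorems 2 and 3, $C$ denotes absolute constants.

**Theorem 2** *Let $T_1,T_2$ be $D\times D$ integer matrices whose entries are less than $2^\beta$ in absolute value, where $\beta\ge1$. Assume that $T=T_1+T_2$ is invertible and $n\ge96D\beta+4$. Put*

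$$
x=T^{-1}e_1,\qquad \Lambda=\max\{n,2^\beta,\|T^{-1}\|_\infty\}.
$$

*There are disjoint sets $V,E\subset\Omega$ of equal size and a node $P_0\in E$ such that*

*(a) given $n,D,\beta$, the node $P_0$ is fixed, and the functions $1_V$, $A1_V$, $1_E$ depend only on $T_1$ in the lower half and only on $T_2$ in the upper half;*

*(b) $A_{EV}$ is invertible, and $\|A_{EV}^{-1}\|_\infty\le\Lambda^C$;*

*(c) if $v$ is supported on $V$ and $Av=-1_{\{P_0\}}$ on $E$, then the entries of $x$ appear, with known signs, as the values of $v$ at $D$ fixed nodes, and*

$$
2^\beta\|x\|_\infty\le\|v\|_\infty\le6n2^\beta\|x\|_\infty,\qquad 2^\beta\|x\|_\infty\le\|Av\|_\infty .
$$

**Proof.** The set $V$ will contain only nodes whose coordinates have an even sum. If $v$ is supported on $V$ and $(i,j)\in V$, then the equation $(Av)(i,j-1)=0$ reads

$$
v(i,j)=-v(i-1,j-1)-v(i+1,j-1)-v(i,j-2). \tag{5}
$$

Up to signs this is a discrete wave equation, with the row index as time. Nodes left out of $V$ act as reflectors. I use them to route signals.

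*Step 1: one layer.* Let $d=2D$. There are $2d$ tracks, and track $i$ lies in column $4i$. A layer occupies rows $0,\dots,6$, counted from an even row. Its row $0$ contains no nodes of $V$ other than track nodes, and the row below contains none at all. Put $a_i=v(4i,0)$.

The layer is controlled by switches $l_i,r_i,s_i\in\{0,1\}$, with $s_0=s_{2d}=0$. The table lists all of its nodes in $V$, together with the values given by (5).

| Node | In $V$ | Value of $v$ |
|---|---|---|
| $(4i-1,1)$ | if $l_i=1$ | $-l_ia_i$ |
| $(4i+1,1)$ | if $r_i=1$ | $-r_ia_i$ |
| $(4i+2,2)$ | if $s_i=1$ | $s_i(r_ia_i+l_{i+1}a_{i+1})$ |
| $(4i-1,3)$ | always | $l_ia_i$ if $s_{i-1}=0$; $\ -r_{i-1}a_{i-1}$ if $s_{i-1}=1$ |
| $(4i+1,3)$ | always | $r_ia_i$ if $s_i=0$; $\ -l_{i+1}a_{i+1}$ if $s_i=1$ |
| $(4i,4)$ | always | $-v(4i-1,3)-v(4i+1,3)$ |
| $(4i,6)$ | always | $v(4i-1,3)+v(4i+1,3)$ |

Row $5$ is empty, so row $6$ can serve as row $0$ of the next layer.

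Define the signal on track $i$ to be $\zeta_i=(-1)^ia_i$. If $s_{i-1}=s_i=0$, the layer multiplies $\zeta_i$ by $l_i+r_i$. If $s_i=1$ and $s_{i-1}=s_{i+1}=0$, it performs

$$
\begin{pmatrix}\zeta_i\\ \zeta_{i+1}\end{pmatrix}\mapsto
\begin{pmatrix}l_i&l_{i+1}\\ r_i&r_{i+1}\end{pmatrix}
\begin{pmatrix}\zeta_i\\ \zeta_{i+1}\end{pmatrix}.
$$

So one layer can keep or double individual signals, and can apply arbitrary $2\times2$ matrices of zeros and ones to disjoint adjacent pairs.

*Step 2: a matrix product.* Split $T_i=T_i^+-T_i^-$ into positive and negative parts, and put

$$
F_1=\begin{pmatrix}T_1^+&T_1^-\\ I&I\end{pmatrix},\qquad
F_2=\begin{pmatrix}T_2^+&T_2^-\\ 0&0\end{pmatrix},\qquad F=F_1+F_2 .
$$

The system $F(\xi',\xi'')=(g',g'')$ is equivalent to

$$
\xi''=g''-\xi',\qquad T\xi'=g'-(T_1^-+T_2^-)g'' .
$$

Hence $\|F^{-1}\|_\infty\le\Lambda^C$ and $F^{-1}e_1=(x,-x)$. Expand $F_i=\sum_{j<\beta}2^jF_{i,j}$, where each $F_{i,j}$ has entries zero and one.

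The first $d$ tracks carry a vector $\xi$, and the last $d$ carry a vector $y$. The two blocks can be interchanged by adjacent swaps in $2d-1$ layers: $\xi_k$ and $y_i$ meet in layer $d-k+i$, on tracks $k+i-1$ and $k+i$. At that meeting the swap may be replaced by

$$
(\xi_k,y_i)\mapsto(y_i+\xi_k,\ \xi_k).
$$

Another $2d-1$ layers of plain swaps restore the order. Allowing one layer before and one after for doubling, a *pass* of $4d$ layers can perform either of the following operations:

- $y\leftarrow2y+F_{1,j}\xi$;
- $y\leftarrow y+F_{2,j}\xi$, followed by $\xi\leftarrow2\xi$.

Perform the first for $j=\beta-1,\dots,0$, and then the second for $j=0,\dots,\beta-1$. This maps $(\xi,0)$ to $(2^\beta\xi,F\xi)$.

Each of the two phases uses $48D\beta$ rows. Place them so that they meet in row $n/2$. The network then lies within rows $2,\dots,n-2$. In its bottom row, $V$ contains only the $d$ nodes carrying $\xi$; call these the inputs. Call the $d$ nodes carrying $y$ in its top row the outputs.

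Let $E$ consist of the node below each non-input node of $V$ and the node above each output. Let $P_0$ be the node above the first output. Then $|E|=|V|$, and the two sets are disjoint by parity. Row $n/2$ of $V$ is fixed and row $n/2-1$ is empty, so (a) holds.

*Step 3: estimates.* Each component of $y$ receives at most $2\beta d$ additions. Every contribution is doubled at most $\beta$ times: after it is added in the first phase, or before it is added in the second. So any run of consecutive layers acts on the signals by a matrix of $\infty$-norm at most

$$
2^\beta(1+2\beta d)\le n2^\beta .
$$

Now let $g$ be an arbitrary function on $E$. Imposing $Av=g$ below the non-input nodes adds a source of size at most $\|g\|_\infty$ to each instance of (5). Going through the table row by row shows that all values in a layer are at most

$$
6\max_i|a_i|+12\|g\|_\infty .
$$

There are at most $n/6$ layers. By superposition, $v=v_\xi+v_g$, where $v_\xi$ has inputs $\xi$ and no sources, $v_g$ has zero inputs, and

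$$
\|v_\xi\|_\infty\le6n2^\beta\|\xi\|_\infty,\qquad\|v_g\|_\infty\le24n^22^\beta\|g\|_\infty .
\tag{6}
$$

At the node above any top track node, $Av$ equals minus the value of $v$ at that track node. The remaining $d$ equations on $E$ therefore prescribe $F\xi$ in terms of $g$ and $v_g$. They have a unique solution, and (6) and the bound on $F^{-1}$ give (b).

For $g=-1_{\{P_0\}}$ we have $v_g=0$ and $F\xi=-e_1$, so $\xi=(-x,x)$. The first $d$ top track nodes carry $2^\beta\xi$, and $Av$ has the same magnitudes just above them. Together with (6), this proves (c). □

## 4 Inequality Constraints

Next I choose the data in (1) so that the constraints of Section 3 are exactly the ones active at the solution. The data must be specified without knowledge of $x$. For $0<\tau\le1$ set

$$
\begin{aligned}
u^0&=h^21_V, & f^0&=1_{\Omega\setminus E}+\tau1_{\{P_0\}}, & b_*&=A1_V-f^0,\\
u_*&=h^21_V-1_{\Omega\setminus V},\quad & f_*&=1_{\Omega\setminus E}-1_E .\quad
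\end{aligned}
\tag{7}
$$

The data are bounded by $6$ in absolute value, and $z^0=(u^0,f^0)$ is feasible.

**Theorem 3** *Under the hypotheses of Theorem 2, let $v$ be as in part (c). There is an absolute constant $C$ such that for $0<\tau\le\Lambda^{-C}$ the solution of (1) with data (7) is*

$$
\hat u=u^0+\tau h^2v,\qquad\hat f=f^0+\tau Av .
$$

*The active bounds are $u=0$ outside $V$ and $f=0$ on $E$, and their multipliers lie in $[\frac12,\frac32]$. The Jacobian of the active constraints is square, and its inverse has norm at most $\Lambda^C$. Moreover*

$$
\tau h2^\beta\|x\|_\infty\le\|\hat z-z^0\|\le54\,\tau n2^\beta\|x\|_\infty . \tag{8}
$$

**Proof.** The stated point satisfies the state equation, with $\hat u=0$ outside $V$ and $\hat f=0$ on $E$. By Theorem 2(b), $\|v\|_\infty$ is bounded by a fixed power of $\Lambda$. For $\tau$ as stated, $\hat u\ge h^2/2$ on $V$ and $\hat f\ge1/2$ outside $E$.

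Pair multipliers with constraints in the inner product of $\|\cdot\|$. The optimality conditions ask for a function $\lambda$ such that

$$
\mu=\hat u-u_*-h^{-2}A\lambda,\qquad\nu=\hat f-f_*+\lambda
$$

are nonnegative, with $\mu=0$ on $V$ and $\nu=0$ outside $E$. The last two requirements are

$$
\lambda=-\tau Av\ \text{ outside }E,\qquad A\lambda=\tau h^4v\ \text{ on }V .
$$

Since $A_{VE}=A_{EV}^T$ is invertible, they determine $\lambda$. By Theorem 2(b), $\|\lambda\|_\infty$ is at most $\tau$ times a fixed power of $\Lambda$. The remaining components are

$$
\mu=1-h^{-2}A\lambda\ \text{ outside }V,\qquad \nu=1+\lambda\ \text{ on }E .
$$

These lie in $[\frac12,\frac32]$ if $C$ is large enough. The problem is convex, so the point is its solution.

The active constraints prescribe $u$ outside $V$ and $f$ on $E$. They then determine $u$ on $V$ through $A_{EV}$, and finally $f$ outside $E$. This gives the bound for the Jacobian.

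Finally, $\hat z-z^0=\tau(h^2v,Av)$ has norm between $\tau h\|Av\|_\infty$ and $9\tau\|v\|_\infty$. So (8) follows from Theorem 2(c). □

The lower bound needs only one assumption about the algorithm.

- **Assumption A1**: The data and the starting point at each node are stored in the half of the grid containing that node. Each half returns the approximate solution at its own nodes. All information that passes between the halves is counted in bits.

Computation and memory within a half are unrestricted, and shared random numbers are allowed.

**Theorem 4** *Let $q$ be a positive integer. There are constants $c,p>0$ such that, for every sufficiently large $n$ that is a power of two, there is a finite family $\mathcal F_n$ of instances of (1) with feasible starting points $z^0$ having the following properties.*

*(a) The data are bounded by $6$ and have $O(\log n)$ bits per value, and $\|z^0-\hat z\|\ge h^p$. Strict complementarity holds, with the multipliers of the active bounds in $[\frac12,\frac32]$. The inverse of the active Jacobian has norm at most $h^{-p}$.*

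*(b) Suppose that an algorithm satisfies A1, and that on each instance in $\mathcal F_n$ it returns, with probability at least $2/3$, a point $z$ with*

$$
\|z-\hat z\|\le(1-h^q)\,\|z^0-\hat z\| . \tag{9}
$$

*Then in the worst case it passes at least $cn^2/\log^7n$ bits between the halves.*

*(c) Statement (b) remains true if every node is told which of its bounds are active at $\hat z$.*

**Proof.** Apply Theorem 1 with $a=2q+5$ and $m=\lfloor c_1n/\log^3n\rfloor$. Choose the constant $c_1$ so small that $96D\beta+4\le n$.

For admissible pairs, $\Lambda$ is bounded by a fixed power of $n$. So a single value of $\tau$, a fixed integer power of $h$, satisfies Theorem 3 for all of them. Let $\mathcal F_n$ consist of the resulting instances (7).

Since $1\le\|T\|_\infty\|x\|_\infty\le2D2^\beta\|x\|_\infty$, inequality (8) gives $\|z^0-\hat z\|\ge\tau h^2$. With Theorem 3, this proves (a).

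By Theorem 2(a), Alice can construct the data, the starting point and the optimal active set in the lower half from $T_1$ alone. Bob can do the same in the upper half from $T_2$. They run the algorithm, each simulating one half. If (9) holds, the triangle inequality gives

$$
h^q\|z^0-\hat z\|\le\|z-z^0\|\le2\|z^0-\hat z\| .
$$

Put $\eta=54\tau n2^\beta\omega$. If $\|x\|_\infty\le\omega$, then (8) gives $\|z-z^0\|\le2\eta$. If $\|x\|_\infty\ge m^a\omega$, then (8) and $m\ge\sqrt n$ give, for large $n$,

$$
\|z-z^0\|\ge\frac{m^a}{54\,n^{q+2}}\,\eta\ge3\eta .
$$

In the second case the restriction of $z-z^0$ to one of the halves has norm at least $3\eta/\sqrt2>2\eta$. In the first case neither restriction has norm above $2\eta$. Two more bits therefore decide the problem in Theorem 1. The algorithm must have passed

$$
\Omega(m^2/\log m)=\Omega(n^2/\log^7n)
$$

bits. This proves (b) and (c). □

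The bound is sharp up to the logarithmic factor. The halves can exchange their parts of $V$ and $E$ in $O(n^2)$ bits, after which each can solve the whole problem.

By (a), any point with $\|z-\hat z\|\le h^p/2$ satisfies (9). Thus the bound also applies to computing the solution to polynomial accuracy from any other starting point. A bound on the smoothness of the data does not help either. Multiplying the data and $z^0$ by $h^r$ multiplies $\hat z$ by $h^r$, so (b) is unchanged, while all difference quotients of the data up to order $r$ become bounded.

## 5 Multilevel Algorithms

Level $k$ consists of the nodes whose coordinates are multiples of $2^k$, for $0\le k<\log_2n$. Level $0$ is the finest. I describe a multilevel algorithm by the way it moves information.

- **Assumption A2**: The algorithm is a sequence of sweeps. In a sweep on level $k$, each node of that level exchanges a bounded number of words, in a prescribed order, with nodes of levels $k-1$, $k$ and $k+1$ lying within a bounded number of level-$k$ mesh widths. A node may apply any function to anything it has stored or received.
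- **Assumption A3**: A sweep may also include a bounded number of global scalar operations, such as sums, maxima and broadcasts. Each is carried out by combining one word from each half. The sequence of sweeps may depend on these scalars. A word has $B\ge\log_2n$ bits.

In MG/Opt, an evaluation of the objective, the constraints or their derivatives on a bounded stencil takes a bounded number of sweeps. So does a local update or downdate, the formation of the shifted coarse model, or a trial step in a line search. Gradient, Gauss–Seidel, conjugate-gradient and truncated-Newton smoothers are sequences of sweeps, as are iterative computations of multiplier estimates. The coarse models and transfer weights may be nonlinear, and may depend on the entire history of the iteration.

A cycle of index $\gamma$ makes at most $\ell\gamma^k$ sweeps on level $k$, for some parameter $\ell$. The V-cycle has $\gamma=1$ and the W-cycle has $\gamma=2$. For fixed $\ell$, this count gives $O(N)$ node updates per cycle exactly when $\gamma<4$.

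**Theorem 5** *Assume that A1–A3 are satisfied, and that the algorithm achieves (9) on $\mathcal F_n$ with probability at least $2/3$. If it makes $w_k$ sweeps on level $k$, then in the worst case*

$$
\sum_k2^{-k}w_k\ge\frac{c\,n}{B\log^7n}. \tag{10}
$$

*In particular, the number of cycles of fixed index $\gamma$ is at least*

$$
\frac{c}{\ell B\log^7n}\times
\begin{cases}
n, & 1\le\gamma<2,\\
n/\log n, & \gamma=2,\\
n^{2-\log_2\gamma}, & 2<\gamma<4 .
\end{cases}
$$

*If V-cycle iterates satisfy $\|z^j-\hat z\|\le h^{-q}\theta^j+h^p/4$ for all $j$ and all instances in $\mathcal F_n$, with $0<\theta<1$, then*

$$
\theta\ge1-C\ell Bh\log^8n .
$$

*The constants depend only on $q$, $\gamma$ and the bounds in A2 and A3.*

**Proof.** Only $O(n/2^k)$ nodes of level $k$ are close enough to the midline to communicate across it. A sweep on that level therefore passes $O(Bn/2^k)$ bits, including the global operations. Now (10) follows from Theorem 4.

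One cycle contributes at most $\ell\sum_k(\gamma/2)^k$ to the left side of (10). The sum is $O(1)$, $O(\log n)$ or $O(n^{\log_2\gamma-1})$ in the three cases. This gives the number of cycles.

For the last statement, $j=\lceil(p+q+1)\ln n/(1-\theta)\rceil$ cycles give $\|z^j-\hat z\|\le h^p/2$, which implies (9). Comparing $j$ with the bound for $\gamma=1$ completes the proof. □

Suppose that $\ell$ and $B$ are bounded by powers of $\log n$. The theorem then rules out a mesh-independent linear rate for every $\gamma<4$. It also shows that no single cycle has a guaranteed contraction factor as good as $1-h^q$, for any fixed $q$.

Measuring progress by a merit function does not change the conclusion about rates. For example, let $M$ be the $\ell_1$ merit function for (1), with weights $h^2$ and penalty parameter at least $2$. This parameter exceeds all the multipliers in Theorem 3, so $M$ is bounded below by the Lagrangian at the optimal multipliers. Hence

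$$
M(z)-M(\hat z)\ge\tfrac12\|z-\hat z\|^2,\qquad M(z^0)-M(\hat z)\le\tfrac52 .
$$

A uniform contraction of $M-M(\hat z)$ would give a uniform linear rate for the error.

The assumptions do allow efficient methods for simpler problems. Delete the bound $u\ge0$ from (1), and let $Z=h^2A^{-1}$, which has norm at most $1/16$. The optimal control is then the fixed point of

$$
f\mapsto\max\{0,\ f_*-Z(Z(f+b_*)-u_*)\}.
$$

This map contracts by the factor $1/256$, and each evaluation requires two Poisson solves. By classical multigrid theory [12], $O(\log^2n)$ V-cycles give any fixed polynomial accuracy. Adding the state bound raises the number of V-cycles, with words of $O(\log n)$ bits, to $\Omega(n/\log^8n)$.

### 5.1 Partial Control and Observation

The same construction gives a result for problems without inequalities. For sets $\Omega_o,\Omega_c\subset\Omega$ and $\alpha>0$, consider

$$
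\min_{u,f}\ \tfrac12\|1_{\Omega_o}u\|^2+\tfrac\alpha2\|f\|^2\quad\text{subject to}\quad h^{-2}Au=1_{\Omega_c}f+b_* . \tag{11}
$$

For related discretizations, solvers that are robust in $\alpha$ are known with full control and full observation [21], and with full control and limited observation [15]. Such robustness cannot hold for the cycles above when both sets are arbitrary.

**Theorem 6** *There are constants $c,p>0$ such that the following holds for large $n$ and $0<\alpha\le h^p$. Suppose that an algorithm satisfies A1, with $1_{\Omega_o}$ and $1_{\Omega_c}$ included in the data. Suppose that for all $\Omega_o$, $\Omega_c$ and $\|b_*\|_\infty\le1$ it returns, with probability at least $2/3$, the optimal state of (11) with relative error at most $1/2$. Then in the worst case it passes at least $cn^2/\log^7n$ bits between the halves.*

**Proof.** Use the admissible pairs from the proof of Theorem 4, with $q=1$. Set

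$$
\Omega_o=\Omega\setminus V,\qquad \Omega_c=\Omega\setminus E,\qquad b_*=-1_{\{P_0\}} .
$$

The point $(h^2v,1_{\Omega_c}Av)$ is feasible, and its objective value is at most $32\alpha\|v\|_\infty^2$. The optimal state therefore satisfies $\|1_{\Omega_o}\hat u\|\le8\sqrt\alpha\,\|v\|_\infty$.

Since $A(\hat u-h^2v)=0$ on $E$, Theorem 2(b) gives $\|\hat u-h^2v\|\le n^C\sqrt\alpha\,\|v\|_\infty$. For large $p$ this is at most $\frac12\|h^2v\|$. The returned state then has norm between $\frac14\|h^2v\|$ and $\frac94\|h^2v\|$. By Theorem 2(c),

$$
h^32^\beta\|x\|_\infty\le\|h^2v\|\le6h2^\beta\|x\|_\infty .
$$

The returned norm thus determines $\|x\|_\infty$ within a factor $O(n^2)$, whereas the two alternatives in Theorem 1 differ by a factor $m^7$. The proof finishes as in Theorem 4. □

### 5.2 Other Algorithms

Theorem 5 gives no bound on the work of an algorithm that can afford to move all of its data across the grid, such as a direct method. For those algorithms the construction gives a conditional statement.

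**Theorem 7** *Let $\kappa\ge1$. Suppose that, for every fixed $p$, problem (1) with data bounded by $6$ and having $O(\log n)$ bits per value can be solved to accuracy $h^p$ in $O(N^\kappa)$ operations. Then every dense $D\times D$ integer system $Tx=g$ with entries of $O(\log D)$ bits and $\|T^{-1}\|_\infty\le D^{O(1)}$ can be solved to any fixed inverse-polynomial accuracy in $O((D\log D)^{2\kappa})$ operations.*

**Proof.** Apply Theorems 2 and 3 with

$$
T_1=\begin{pmatrix}1&0\\-g&T\end{pmatrix},\qquad T_2=0,\qquad n=O(D\log D),
$$

and with $\tau$ a fixed power of $h$. Then $T_1^{-1}e_1=(1,x)$, and the data (7) can be written down in $O(N)$ operations. An error of $h^p$ in $\hat z$ gives an error of at most $h^{p-3}/\tau$ in each entry of $v$, and hence in each entry of $x$. Choose $p$ large enough. □

A solver for (1) of linear cost would therefore solve polynomially conditioned dense linear systems in nearly the time needed to read them. I know of no such algorithm.

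## 6 Summary of the Results

For problem (1), a guaranteed reduction of the error by any fixed inverse-polynomial fraction requires nearly as much communication as sending all of the data. Under A1–A3, with polylogarithmic word length and sweeps per visit, no cycle index below four gives a mesh-independent linear rate for all bounded data. The difficulty persists when the active set is known. It comes from the equations that the active bounds impose together, which can represent any linear system.

The scope of these statements is as follows.

- They are proved for the five-point formula in two dimensions, and communication is measured in bits.
- They are worst-case statements. The hard data depend on $h$, and their active sets vary from node to node. Fast convergence for a fixed problem with a regular active set is not excluded.
- The errors involved are polynomially small in $h$. The theorems do not exclude reaching discretization accuracy at low cost, or a mesh-independent sublinear rate.
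- The smallest singular value of the active Jacobian is bounded below only by a power of $h$. The theorems do not conflict with the convergence and descent statements in [17], which make no claim about rates.
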